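# A Short Analysis of Subquantile Minimization for Kernel Learning in the Huber ϵ-Contamination Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rathnashyam and Gittens [RG] state error bounds for stationary points of the subquantile objective when an ϵ-fraction of features and labels is corrupted. We show that their main theorem is false as printed, so it cannot be proved at full strength, and we give short proofs of corrected statements. Our main proof rests on one fact: the clean residuals of any candidate function are Gaussian, with variance equal to the noise variance plus the squared prediction error. Two inequalities then give the regression bound, under arbitrary corruption and in any dimension. For minimizers of the median subquantile we obtain the claimed rate $\sigma\sqrt{\epsilon/\lambda_{\min}}$. At the quantile $1-\epsilon$ used in [RG], an extra factor $\sqrt{\log(1/\epsilon)}$ is necessary and sufficient. We also treat first-order stationary points, gradient descent, and classification.

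## 1 Introduction

Subquantile minimization fits a model to the fraction $p$ of the sample on which its loss is smallest. It is studied in [RG], with $p=1-\epsilon$, for Gaussian kernel features of covariance $\Sigma$ under the following adversary.

**Definition 1** (ϵ-Contamination). Let $0<\epsilon<1/2$. After seeing $n$ i.i.d. samples, an adversary chooses a set $Q$ of $\epsilon n$ indices and overwrites their features and labels. We write $P=[n]\setminus Q$.

The main theorem of [RG] is its Theorem 2, made formal in its Theorems 14, 15, 17 and 18. For regression with noise level $\sigma$, it bounds the expected error of a stationary point by
$$\sigma\sqrt{\frac{\gamma}{c_1\lambda_{\min}(\Sigma)}}+\tilde O(n^{-1/2}),\qquad \gamma=\frac{\epsilon}{1-2\epsilon},\quad c_1\in(0,1). \tag{1}$$
For classification it asserts that the error vanishes as $n\to\infty$ with $\epsilon$ fixed. Both claims fail in dimension one (Proposition 13). We prove the following in their place.

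**Theorem 2** (Informal). *Let $\epsilon$ be bounded away from $1/2$. Let $\lambda$ be $\lambda_{\min}(\Sigma)$ or its infinite-dimensional substitute, let $d\le 1+\operatorname{Tr}(\Sigma)/\lambda$ be the effective dimension, and let $n\gtrsim d/\epsilon^2$. Terms exponentially small in $n$ are omitted.*

Kernelized Regression: *Under arbitrary corruption, global minimizers satisfy*
$$\mathbb E\|\hat f-f^*\|=\begin{cases}O\big(\sigma\sqrt{\epsilon/\lambda}\big)&\text{if }p=1/2,\\ O\big(\sigma\sqrt{\epsilon\log(1/\epsilon)/\lambda}\big)&\text{if }p=1-\epsilon.\end{cases}$$
*So do stationary points of the Moreau envelope with parameter $\rho\gtrsim1/\lambda$. If $\epsilon$ is small and the corrupted features have bounded leverage, the second bound holds for every stationary point.*

Binary and Multi-Class Classification: *Let $p=1-\epsilon$, and let $Q_k$ bound the squared norms of the corrupted features. Up to a curvature constant, every stationary point satisfies*
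$$\mathbb E\|\hat f-f^*\|=O\left(\sqrt{\frac d{\lambda n}}+\epsilon\sqrt{\frac{\log(1/\epsilon)}\lambda}+\frac{\epsilon\sqrt{Q_k}}{\lambda}\right).$$

### 1.1 Related Work

*Min-max bias robust regression* [MYZ89]. For the squared loss, the subquantile minimizer is the least trimmed squares estimator [Rou84]. Martin, Yohai and Zamar compute the maximum asymptotic bias of residual-based estimators by comparing Gaussian scales; see also [BZ01]. That comparison is the idea behind Theorem 7. We make it finite-sample and free of the ambient dimension.

*Trimmed maximum likelihood estimation* [ADKS22]. Following [BJK15, SS19, CKMY21], Awasthi et al. obtain error $\sigma\epsilon\log(1/\epsilon)$ in finite dimension under label corruption. They handle corrupted features by filtering first, as in [PJL20]. Their proof compares the retained outliers with the discarded inliers. We use this exchange argument, which also appears in [RG, Appendix C.4], for Theorem 9.

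*Iterative thresholding for non-linear learning* [RG24]. This paper, by the authors of [RG], applies the exchange argument to gradient descent in finite dimension, with corrupted features of bounded norm.

*Learning bounds for risk-sensitive learning* [LPS20]. Lee et al. derive uniform laws for quantile-based risks from a variational formula and the contraction principle. Lemma 6(a) uses this device, which is also close to the small-ball method [Men15].

### 1.2 Contributions

1. We prove the regression bound from one uniform estimate and one scalar estimate. The proofs in [RG, ADKS22, RG24] expand the residual and separately control a covariance term, a cross term and a noise term on data-dependent subsets. The proof of Theorem 7 never expands the residual and never examines a corrupted point. It needs no smoothing and no covariance estimation.
2. We give brief dimension-free proofs for first-order stationary points, for classification and for the algorithm.
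3. We show that the logarithm, the leverage condition and a nonvanishing classification error are all necessary.

## 2 Subquantile Minimization

Let $\mathcal H$ be a separable reproducing kernel Hilbert space, and let $\mathcal K$ be its closed ball of radius $R$, which contains the target $f^*$. The original features and labels are $(\phi_i,y_i)$. The observed ones are $(\tilde\phi_i,\tilde y_i)$, and $\ell_i(f)$ is the convex loss of $f$ on the $i$th observed pair. Fix $\epsilon<p\le1-\epsilon$, with $\epsilon n$ and $pn$ integers. The objective is
$$\Phi(f)=\max_{t\in\mathbb R}\Big\{t-\frac1{pn}\sum_{i=1}^n(t-\ell_i(f))^+\Big\}=\min_{|S|=pn}\Phi_S(f),\qquad \Phi_S=\frac1{pn}\sum_{i\in S}\ell_i .$$
Both expressions equal the mean of the $pn$ smallest losses. We call a minimizing set $S$ *retained* at $f$.

Let $\mathbf K$ be the observed Gram matrix and $\beta=2\|\mathbf K\|/(pn)$. For the squared and cross-entropy losses, every $\Phi_S$ has a $\beta$-Lipschitz gradient. Starting from any $f_1\in\mathcal K$, the algorithm iterates
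$$f_{j+1}=\operatorname{Proj}_{\mathcal K}\big(f_j-\beta^{-1}\nabla\Phi_{S_j}(f_j)\big),\qquad S_j\text{ retained at }f_j, \tag{2}$$
and returns one of $f_1,\dots,f_T$ uniformly at random.

## 3 Theory

**Assumption 3** (Gaussian Design). The $\phi_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\operatorname{Tr}(\Sigma)<\infty$. In regression, $y_i=\langle f^*,\phi_i\rangle+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$.

Fix $\lambda>0$ and a confidence parameter $s\ge1$. Put $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$ and $\|v\|_\lambda^2=\|v\|_\Sigma^2+\lambda\|v\|^2$, and define
$$d=1+\operatorname{Tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big),\qquad \nu=\sqrt{\frac{d+s}n},\qquad q=1-2\epsilon,\qquad \omega=\epsilon\log\frac1\epsilon .$$
The letters $c,C$ denote positive absolute constants.

Call $f\in\mathcal K$ *admissible* if $\|f-f^*\|_\Sigma^2\ge\lambda\|f-f^*\|^2$. In finite dimension with $\lambda=\lambda_{\min}(\Sigma)$, every $f\in\mathcal K$ is admissible. In infinite dimension, [RG] assumes a Strong Projection Property in order to obtain an inequality of this form, and we assume the inequality directly. An inadmissible $f$ already has prediction error $\|f-f^*\|_\Sigma<2R\sqrt\lambda$.

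### 3.1 Stationary Points

**Definition 4.** A point $\hat f\in\mathcal K$ is *$\rho$-stationary* if
$$\Phi(\hat f)\le\Phi(f)+\frac1{2\rho}\|f-\hat f\|^2\qquad\text{for all }f\in\mathcal K .$$
It is *first-order stationary* if some set $S$ retained at $\hat f$ satisfies $\langle\nabla\Phi_S(\hat f),f-\hat f\rangle\ge0$ for all $f\in\mathcal K$.

The first notion is stationarity for the Moreau envelope, as in [RG, Definition 9] once the smoothing is removed. There $\rho\le1/\beta$. A global minimizer is $\rho$-stationary for every $\rho\in(0,\infty]$.

**Lemma 5.** *Every $\rho$-stationary point is first-order stationary.*

See Appendix B.1 for the proof.

### 3.2 Gaussian Subquantiles

For a standard normal $N$, let $t_x$ be the $x$-quantile of $N^2$, and put $F(x)=\int_0^xt_y\,dy$. Then $F$ is convex and $F(1)=1$. The bounds $\mathbb P(|N|\le y)\le y\sqrt{2/\pi}$ and $\mathbb P(|N|>y)\le e^{-y^2/2}$ give
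$$F(x)\ge x^3/2,\qquad t_x\le2\log\frac1{1-x}. \tag{3}$$
We also use $t_{1/2}<0.46$.

**Lemma 6.** *Each of the following holds with probability at least $1-e^{-s}$.*

*(a) Let $0<x<1$. Let $g_1,\dots,g_n$ be i.i.d. $\mathcal N(0,\Gamma)$ in a separable Hilbert space, with $\|\Gamma\|\le1$ and $\operatorname{Tr}(\Gamma)\le d$. For all $a$ with $\|a\|^2\le3\langle a,\Gamma a\rangle$ and all $G\subseteq[n]$ with $|G|\ge xn$,*
$$\frac1n\sum_{i\in G}\langle a,g_i\rangle^2\ge\big(F(x)-9\nu\sqrt{t_x}\big)\langle a,\Gamma a\rangle .$$

*(b) Let $\nu\le1/9$ and $xn\in[n]$. For i.i.d. standard normals $N_1,\dots,N_n$, the $xn$ smallest values of $N_i^2$ sum to at most $n(F(x)+9\nu)$.*

See Appendix A.1 for the proof.

### 3.3 Kernelized Regression

Here $\ell_i(f)=(\tilde y_i-\langle f,\tilde\phi_i\rangle)^2$. Set
$$F_\pm=F(p\pm\epsilon),\qquad \gamma_p=\frac{F_+-F_-}{F_-},\qquad \theta=9\nu\sqrt{1+t_{p-\epsilon}} .$$

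**Theorem 7** (Arbitrary Corruption). *Let $c_1\in(0,1)$, and suppose that $\frac p{2\rho\lambda}+\theta\le(1-c_1)F_-$. With probability at least $1-2e^{-s}$, for every corruption, every admissible $\rho$-stationary point satisfies*
$$\|\hat f-f^*\|\le\sigma\sqrt{\frac{\gamma_p+2\theta/F_-}{c_1\lambda}} .$$

The proof is in Appendix C.1. Since $\sqrt{\gamma_p+y}\le\sqrt{\gamma_p}+y/(2\sqrt{\gamma_p})$, the bound has the form (1), with $\gamma_p$ in place of $\gamma$. The ratio $\gamma$ counts points, whereas $\gamma_p$ weights them by their squared residuals.

**Corollary 8** (The Two Quantiles). *We have $\gamma_{1/2}\le64\gamma/q^2$ and $\gamma_{1-\epsilon}\le C\omega/q^3$. If $p=1/2$, $\rho\lambda\ge16/q^3$ and $\nu\le\min(\epsilon,q^3/704)$, then with probability at least $1-2e^{-s}$ every admissible $\rho$-stationary point satisfies*
$$\|\hat f-f^*\|\le\frac{C\sigma}q\sqrt{\frac\gamma\lambda}.$$

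The proof is in Appendix C.2. The hypothesis of [RG, Theorem 14] forces $\epsilon<1/3$, so in that range this is the claimed rate up to an absolute constant.

Theorem 7 needs $\rho$ to be large. For small $\rho$, the corrupted features must be controlled. Define their *leverage* $L$ as the least number such that
$$\sum_{i\in Q}\langle v,\tilde\phi_i\rangle^2\le Ln\|v\|_\lambda^2\qquad\text{for all }v .$$
Then $L\le\|\mathbf K\|/(n\lambda)$. Also $L\le\epsilon Q_k/\lambda$, where $Q_k=\max_{i\in Q}\|\tilde\phi_i\|^2$.

**Theorem 9** (All Stationary Points). *Let $p=1-\epsilon$. With probability at least $1-5e^{-s}$, for every corruption with $L\omega+(1+L)\nu^2\le cq^6$, every admissible first-order stationary point satisfies*
$$\|\hat f-f^*\|\le\frac{C\sigma}{q^3\sqrt\lambda}\Big(\omega+\sqrt{L\omega}+\nu\sqrt{1+L}\Big).$$

The proof is in Appendix C.3. When $\epsilon$ and $L\log(1/\epsilon)$ are below a small absolute constant, the first two terms contribute at most $\sigma\sqrt{\gamma/\lambda}$. The leading term of (1) is then valid exactly as printed. For small $\epsilon$ and large $n$ this covers corruption of the labels alone, since in that case Lemma 15(a) gives $L\le30(\omega+\nu^2)$.

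**Corollary 10** (Expected Error). *Suppose the hypotheses of Theorem 7 or Theorem 9 hold almost surely at $s=s_0\ge1$, with $\rho$ nonrandom and $L$ replaced by a nonrandom upper bound. Then $\mathbb E\|\hat f-f^*\|$ is at most the corresponding bound with $\nu$ replaced by $2\sqrt{(d+1)/n}$, plus $10Re^{-s_0}$.*

The proof is in Appendix C.4. With the other parameters fixed, $s_0$ can be taken proportional to $n$.

### 3.4 Kernelized Binary and Multi-Class Classification

We use the cross-entropy loss with $J$ classes and link $\pi$. In the binary model, $J=2$, labels lie in $\{0,1\}$, and $\pi$ is the sigmoid. In the multi-class model, labels are standard basis vectors and $\pi$ is the softmax.

The softmax is unchanged when the same function is added to every coordinate. In the multi-class model we therefore take $\mathcal K$ to be the ball of radius $R$ in $\{f\in\mathcal H^J:\sum_jf_j=0\}$, with squared norms summed over coordinates. In both models, $f^*$ minimizes the clean population risk over $\mathcal K$.

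**Theorem 11** (Classification). *Let $p=1-\epsilon$, $n\ge Cd/q^6$ and $\kappa=\frac1{2J}\exp\big(-6R\sqrt{\operatorname{Tr}(\Sigma)/q}\big)$. If $\hat f$ is admissible and first-order stationary, then*
$$\mathbb E\|\hat f-f^*\|\le\frac C{\kappa q^3\sqrt\lambda}\left(\sqrt{\frac dn}+\epsilon\sqrt{\log\frac1\epsilon}+\mathbb E\sqrt{\epsilon L}\right)+4Re^{-cq^6n}.$$

See Appendix D for the proof.

### 3.5 Optimization

**Proposition 12.** *The iterates (2) satisfy*
$$\frac1T\sum_{j=1}^T\langle\nabla\Phi_{S_j}(f_j),f_j-f^*\rangle\le\frac{\Phi(f_1)+2\beta R^2}{\sqrt T}.$$
*If the iterates are admissible, Theorems 9 and 11 remain true with $\|\hat f-f^*\|$ replaced by $\limsup_{T\to\infty}\frac1T\sum_{j\le T}\|f_j-f^*\|$.*

See Appendix B.2 for the proof.

### 3.6 Counterexamples

**Proposition 13.** *Take the linear kernel on $\mathbb R$, with $\Sigma=\lambda=1$ and $p=1-\epsilon$. In (a) and (b), consider regression with $f^*=0$ and $R=1$, fix a sufficiently small rational $\epsilon$, and let $n\to\infty$.*

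*(a) Let $\sigma=1$ and $C\omega\le b\le1$. There is a corruption with $L=b/2$ such that, with probability tending to one, every first-order stationary point has error greater than $\sqrt{b\omega}/16$. So do all but finitely many iterates of (2).*

*(b) Let $0<\sigma\le1$. There is a corruption with $L=128/\omega$ such that, with probability tending to one, $\hat f=1$ is $\rho$-stationary for every $\rho\le1/\beta$.*

*(c) In binary classification, for any $n$, $\epsilon$, $R$ and any estimator, some target and some corruption of the labels alone force expected error at least $\frac38\min(\epsilon,R)$.*

The proof is in Appendix E. Examples (a) and (b) meet the hypotheses of [RG, Theorems 14 and 15] with probability tending to one. In dimension one the strong convexity and strong smoothness constants coincide, and the sample-size condition holds for large $n$ because $\beta$ converges. Part (a) with $b=1/2$ refutes (1) even for global minimizers and for the algorithm. Together, (a) and (b) show that the term $\sqrt{L\omega}$ and the condition $L\omega\le c$ in Theorem 9 cannot be improved beyond constants for small $\epsilon$.

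In (c) we have $\mathbb EQ_k=O(\log n)$, and the example is also a two-class softmax model. It therefore refutes both classification claims of [RG, Theorem 2], as well as [RG, Theorem 18].

The bound in [RG, Theorem 17] is $\tilde O(n^{R-1/2})$, so (c) refutes it when $R<1/2$. When $R\ge1/2$ and $n\ge3$, the expression inside that bound is at least $\operatorname{Tr}(\Sigma)^{-1/2}e^{R\operatorname{Tr}(\Sigma)}\cdot n^{R-1/2}\ge\sqrt R\cdot\sqrt R$. In that range the statement follows from $\|\hat f-f^*\|\le2R$.

## 4 Discussion

**Theory.** Three steps in [RG] account for the failures. Its equation (177) averages the noise on the discarded inliers as though that set were fixed, although it contains the largest residuals. Its equation (178) compares an unnormalized curvature with the normalized constant $\beta$. Its equation (224) bounds a sum of $m$ adversarial features by $\sqrt{mQ_k}$, although the sum can have norm $m\sqrt{Q_k}$.

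**General Assumptions.** Our results differ from the printed theorem in the following ways.

- The claimed rate under arbitrary corruption uses $p=1/2$ and large $\rho$. We do not show that such points can be found efficiently.
- The regression guarantee for gradient descent needs the leverage condition.
- The classification bound has terms that do not vanish with $n$.
- The sample-size conditions and lower-order terms are our own, and the bounds in expectation carry an exponentially small remainder.

**Future Work.** We have not optimized the powers of $1-2\epsilon$. It would be useful to know the exact contamination level at which bad stationary points first appear.

## A Probability Theory

We quote three textbook facts and use no result of [RG]. Theorem 7 needs only the first two. Their Hilbert space forms follow by finite-dimensional approximation.

**Proposition 14.** *Let $g_1,\dots,g_m$ be i.i.d. $\mathcal N(0,\Gamma)$, with $\|\Gamma\|\le1$ and $\operatorname{Tr}(\Gamma)\le d$.*

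*(i) (Gaussian concentration [BLM13, Theorem 5.6].) If $h(g_1,\dots,g_m)$ is $\Lambda$-Lipschitz for the norm $(\sum_i\|g_i\|^2)^{1/2}$, then $\mathbb P(h>\mathbb Eh+\Lambda\sqrt{2y})\le e^{-y}$ for all $y>0$.*

*(ii) (Symmetrization and contraction [SB14, Lemmas 26.2 and 26.9].) If $\psi:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz, then, with independent uniform signs,*
$$\mathbb E\sup_{\|a\|\le r}\sum_i\big(\psi(\langle a,g_i\rangle)-\mathbb E\psi(\langle a,g_i\rangle)\big)\le2\Lambda r\,\mathbb E\Big\|\sum_i\pm g_i\Big\|\le2\Lambda r\sqrt{md}.$$

*(iii) (Chevet–Gordon inequality [HMT11, Proposition 10.1].) The operator $a\mapsto(\langle a,g_i\rangle)_{i\le m}$ has expected norm at most $\sqrt m+\sqrt d$.*

We use the whitened features $z_i=(\Sigma+\lambda I)^{-1/2}\phi_i$. Their covariance has norm at most $1$ and trace $d-1$. For $a_v=(\Sigma+\lambda I)^{1/2}v$ we have $\langle v,\phi_i\rangle=\langle a_v,z_i\rangle$ and $\|a_v\|=\|v\|_\lambda$.

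### A.1 Proof of Lemma 6

**Proof.** (a) By homogeneity take $\langle a,\Gamma a\rangle=1$, so that $\|a\|\le\sqrt3$. Let $t=t_x$ and $\psi(y)=(t-y^2)^+$. This function is $2\sqrt t$-Lipschitz, and $\mathbb E\psi(N)=xt-F(x)$.

With $r=\sqrt3$ and $m=n$, the supremum in Proposition 14(ii) is a $2\sqrt{3tn}$-Lipschitz function of the sample. By parts (i) and (ii), with probability at least $1-e^{-s}$, every such $a$ satisfies
$$\frac1n\sum_{i=1}^n\psi(\langle a,g_i\rangle)\le xt-F(x)+2\sqrt{3t}\,\frac{2\sqrt d+\sqrt{2s}}{\sqrt n}\le xt-F(x)+9\nu\sqrt t .$$
Now sum the inequality $y^2\ge t-\psi(y)$ over $G$, and use $\psi\ge0$.

(b) Let $nY$ be the sum in question. Let $H$ and $H_n$ be the true and empirical distribution functions of the $N_i^2$. Then
$$Y=\int_0^\infty(x-H_n(y))^+dy,\qquad F(x)=\int_0^\infty(x-H(y))^+dy .$$
Since $\mathbb E|H_n(y)-H(y)|\le\sqrt{(1-H(y))/n}\le e^{-y/4}/\sqrt n$, we get $\mathbb EY\le F(x)+4\nu$. The variable $\sqrt{nY}$ is a minimum of norms of subvectors, so it is $1$-Lipschitz. By Proposition 14(i), with probability at least $1-e^{-s}$,
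$$Y\le\big(\sqrt{F(x)+4\nu}+\sqrt2\,\nu\big)^2\le F(x)+9\nu. \qquad\blacksquare$$

### A.2 Estimates for First-Order Stationary Points

**Lemma 15.** *Let $\delta=30(\omega+\nu^2)$ and $\mu=q^3/128$. Let $W$ be the least number such that $\sum_{i\in E}\langle v,\phi_i\rangle^2\le Wn\|v\|_\lambda^2$ for all $v$ and all $|E|\le2\epsilon n$.*

*(a) $\mathbb P(W>\delta)\le e^{-s}$, and $\mathbb EW\le C(\omega+d/n)$.*

*(b) Let $\nu\le1/2$. With probability at least $1-4e^{-s}$, we have $W\le\delta$ and, for all $v$, all $|E|\le2\epsilon n$ and all $|G|\ge qn$,*
$$\sum_{i\in E}\xi_i^2\le\delta n\sigma^2,\qquad\Big|\sum_{i\in G}\xi_i\langle v,\phi_i\rangle\Big|\le(4\nu+\delta)n\sigma\|v\|_\lambda .$$

*(c) Let $\nu\le q^3/300$. With probability at least $1-e^{-s}$, every admissible $f^*+v$, scalar or vector-valued, and every $|G|\ge qn/2$ satisfy $\sum_{i\in G}|\langle v,\phi_i\rangle|^2\ge\mu n\|v\|_\lambda^2$.*

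**Proof.** (a) There are at most $(e/(2\epsilon))^{2\epsilon n}$ sets of size $2\epsilon n$. Proposition 14(i), (iii) and a union bound give, with probability at least $1-e^{-s}$,
$$\sqrt{Wn}\le\sqrt{2\epsilon n}+\sqrt d+\sqrt{2s+4\epsilon n\log(e/(2\epsilon))}\le\sqrt{\delta n}.$$
Integrating over $s\ge1$ bounds the mean.

(b) The argument of (a), applied to the scalars $\xi_i/\sigma$, gives the first inequality. The vector $\sum_{i\le n}\xi_iz_i$ has the law of $\|\xi\|z_1$. By Proposition 14(i), except with probability $2e^{-s}$, its norm is at most
$$\sigma(\sqrt n+\sqrt{2s})(\sqrt d+\sqrt{2s})\le4\nu n\sigma .$$
By Cauchy–Schwarz, the at most $2\epsilon n$ indices outside $G$ contribute at most $\delta n\sigma\|v\|_\lambda$.

(c) Apply Lemma 6(a) to the $z_i$ with $x=q/2$. By (3), $F(x)-9\nu\sqrt{t_x}\ge q^3/32$. Hence every $v\in\mathcal H$ satisfies
$$\sum_{i\in G}\langle v,\phi_i\rangle^2\ge\frac{q^3n}{32}\Big(\|v\|_\Sigma^2-\frac\lambda2\|v\|^2\Big),$$
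because either the right side is negative or $\|a_v\|^2\le3\|v\|_\Sigma^2$. If $v$ is vector-valued, sum over its coordinates. Admissibility makes the bracket at least $\|v\|_\lambda^2/4$. ∎

## B Proofs for Structural Results

### B.1 Proof of Lemma 5

**Proof.** Let $S$ be retained at $\hat f$, and let $f\in\mathcal K$. For $0<y\le1$,
$$\Phi_S(\hat f+y(f-\hat f))\ge\Phi(\hat f+y(f-\hat f))\ge\Phi_S(\hat f)-\frac{y^2}{2\rho}\|f-\hat f\|^2 .$$
Subtract $\Phi_S(\hat f)$, divide by $y$, and let $y\to0$. ∎

### B.2 Proof of Proposition 12

**Proof.** We have $\Phi\le\Phi_{S_j}$, with equality at $f_j$. The point $f_{j+1}$ minimizes over $\mathcal K$ the quadratic upper bound for $\Phi_{S_j}$ given by smoothness. So for every $f\in\mathcal K$,
$$\Phi(f_{j+1})\le\Phi(f_j)+\langle\nabla\Phi_{S_j}(f_j),f-f_j\rangle+\tfrac\beta2\|f-f_j\|^2. \tag{4}$$
Take $f=f_j+T^{-1/2}(f^*-f_j)$, sum over $j$, and use $\Phi\ge0$. This proves the first claim. Call its right side $e_T$.

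Inequalities (7) and (8) below hold for every admissible $f$ and every retained $S$. They have the form
$$\langle\nabla\Phi_S(f),f-f^*\rangle\ge A_0\eta^2-A_1\eta,\qquad\eta=\|f-f^*\|_\lambda,$$
with $A_0>0$ and $A_1\ge0$ independent of $f$. Theorems 9 and 11 are deduced from $\eta\le A_1/A_0$. By Jensen's inequality, the mean $\bar\eta$ over the iterates satisfies $A_0\bar\eta^2-A_1\bar\eta\le e_T$. Thus $\bar\eta\le A_1/A_0+\sqrt{e_T/A_0}$, and $e_T\to0$. ∎

## C Proofs for Kernelized Regression

### C.1 Proof of Theorem 7

**Proof.** Let $v=\hat f-f^*$, $g_i=(z_i,\xi_i/\sigma)$ and $a=(-a_v,\sigma)$. The residual of $\hat f$ on the $i$th original sample is $\langle a,g_i\rangle$. If $\Gamma$ is the covariance of $g_i$, then $\langle a,\Gamma a\rangle=\sigma^2+\|v\|_\Sigma^2$. Admissibility gives $\|a\|^2\le2\langle a,\Gamma a\rangle$.

A set retained at $\hat f$ contains at least $(p-\epsilon)n$ untouched samples. Lemma 6(a), which is uniform in $a$ and $G$, gives
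$$p\,\Phi(\hat f)\ge(F_--\theta)\big(\sigma^2+\|v\|_\Sigma^2\big). \tag{5}$$
Among the $(p+\epsilon)n$ samples with the smallest $|\xi_i|$, at least $pn$ are untouched. Since $9\nu\le\theta<1$, Lemma 6(b) gives
$$p\,\Phi(f^*)\le(F_++\theta)\sigma^2. \tag{6}$$
Stationarity and admissibility give $\Phi(\hat f)\le\Phi(f^*)+\|v\|_\Sigma^2/(2\rho\lambda)$. Substituting (5) and (6),
$$c_1F_-\lambda\|v\|^2\le\Big(F_--\theta-\frac p{2\rho\lambda}\Big)\|v\|_\Sigma^2\le(F_+-F_-+2\theta)\sigma^2. \qquad\blacksquare$$

### C.2 Proof of Corollary 8

**Proof.** For $p=1-\epsilon$, (3) gives $F_-\ge q^3/2$ and $F_+-F_-\le\int_0^{2\epsilon}2\log(1/y)\,dy\le C\omega$.

For $p=1/2$, (3) gives $F_-\ge q^3/16$. By convexity, the mean slope of $F$ on $[\frac12-\epsilon,\frac12+\epsilon]$ is at most its mean slope on $[\frac12-\epsilon,1]$, which is at most $2$. Hence $F_+-F_-\le4\epsilon$. Finally $\theta\le11\nu\le\min(11\epsilon,q^3/64)$, so Theorem 7 applies with $c_1=1/2$. ∎

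### C.3 Proof of Theorem 9

**Proof.** For small $c$, the hypothesis implies $\nu\le q^3/300$ and $\sqrt{\delta L}\le\mu/2$. Work on the events of Lemma 15(b) and (c).

Let $f=f^*+v$ be admissible, let $S$ be retained at $f$, and put $\eta=\|v\|_\lambda$. Write $u_i=\langle v,\tilde\phi_i\rangle$ and $r_i=\tilde y_i-\langle f,\tilde\phi_i\rangle$, so that $r_i=\xi_i-u_i$ on $P$. Set $G=S\cap P$, $B=S\cap Q$ and $D=P\setminus S$. Then $|G|\ge qn$ and $|B|=|D|\le\epsilon n$.

Since $B$ is retained and $D$ is not,
$$\|r_B\|\le\|r_D\|\le\|\xi_D\|+\|u_D\|\le\sqrt{\delta n}\,(\sigma+\eta).$$
Also $\|u_B\|\le\sqrt{Ln}\,\eta$. Therefore
$$\begin{aligned}\frac p2\langle\nabla\Phi_S(f),v\rangle&=\frac1n\Big(\sum_Gu_i^2-\sum_G\xi_iu_i-\sum_Br_iu_i\Big)\\&\ge\frac\mu2\eta^2-\big(4\nu+\delta+\sqrt{\delta L}\big)\sigma\eta .\end{aligned} \tag{7}$$
At a first-order stationary point the left side is at most zero. Hence $\sqrt\lambda\|v\|\le\eta\le2\sigma(4\nu+\delta+\sqrt{\delta L})/\mu$. Substituting the values of $\delta$ and $\mu$ gives the bound. ∎

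### C.4 Proof of Corollary 10

**Proof.** Let $Y$ be the squared error in the case of Theorem 7, and the error in the case of Theorem 9. Each theorem bounds $Y$ by an expression $A+A'\nu$. Put $\nu_1=\sqrt{(d+1)/n}$, so that $\nu\le\nu_1\sqrt s$. Then $\mathbb P(Y>A+A'\nu_1\sqrt s)\le5e^{-s}$ for $1\le s\le s_0$. It follows that
$$\mathbb E\min\big(Y,\,A+A'\nu_1\sqrt{s_0}\big)\le A+A'\nu_1\Big(1+5\int_1^\infty e^{-y^2}dy\Big)\le A+2A'\nu_1 .$$
The truncation is active with probability at most $5e^{-s_0}$, and the error never exceeds $2R$. In the squared case, finish with Jensen's inequality. ∎

## D Proof for Kernelized Classification

**Proof of Theorem 11.** Take $s=q^6n/180000$. The sample-size condition gives $1\le d\le s$, so $\nu\le q^3/300$. By Proposition 14(i), $\sum_i\|\phi_i\|^2\le4n\operatorname{Tr}(\Sigma)$ except with probability $e^{-n/2}$. Work on this event and that of Lemma 15(c). The complement contributes at most $4Re^{-s}$ to the expected error.

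Let $f=f^*+v$ be admissible, and define $S,G,B,u_i,\eta$ as in Appendix C.3. Put $e_i(f)=\pi(\langle f,\tilde\phi_i\rangle)-\tilde y_i$. Then $|e_i(f)|\le\sqrt2$ and $pn\langle\nabla\Phi_S(f),v\rangle=\sum_Se_i(f)\cdot u_i$.

*Curvature.* By Markov's inequality, at least $qn/2$ indices in $G$ have $\|\phi_i\|^2\le8\operatorname{Tr}(\Sigma)/q$. At those indices, every function in $\mathcal K$ takes a value of norm at most $M=R\sqrt{8\operatorname{Tr}(\Sigma)/q}$.

In that range the sigmoid has derivative at least $e^{-M}/4\ge\kappa$. The softmax probabilities are at least $e^{-2M}/J\ge\kappa$. So on vectors $u$ with zero sum, the quadratic form of the softmax Jacobian is $\min_y\sum_j\pi_j(u_j-y)^2\ge\kappa|u|^2$. All other indices contribute nonnegatively, because $\pi$ is the gradient of a convex function. Lemma 15(c) now gives
$$\sum_S\big(e_i(f)-e_i(f^*)\big)\cdot u_i\ge\kappa\mu n\eta^2 .$$

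*Gradient at the target.* On the original sample, put $\zeta_i=\pi(\langle f^*,\phi_i\rangle)-y_i$ and
$$V=\frac1n\sum_{i\le n}\big(\zeta_i\otimes z_i-\mathbb E[\zeta_i\otimes z_i]\big).$$
By independence, $\mathbb E\|V\|^2\le2d/n$. Optimality of $f^*$ gives $\langle\mathbb E[\zeta_1\otimes z_1],a_v\rangle\ge0$, and so
$$\sum_{i\le n}\zeta_i\cdot\langle v,\phi_i\rangle\ge-n\|V\|\eta .$$
To turn this sum into $\sum_Se_i(f^*)\cdot u_i$, delete the at most $2\epsilon n$ indices outside $G$ and insert the corrupted terms indexed by $B$. By Cauchy–Schwarz, these two changes cost at most $2n\sqrt{\epsilon W}\,\eta$ and $n\sqrt{2\epsilon L}\,\eta$. Hence
$$p\langle\nabla\Phi_S(f),v\rangle\ge\kappa\mu\eta^2-\big(\|V\|+2\sqrt{\epsilon W}+\sqrt{2\epsilon L}\big)\eta. \tag{8}$$
At a first-order stationary point the left side is at most zero. Solve for $\eta\ge\sqrt\lambda\|v\|$, take expectations, and apply Lemma 15(a). ∎

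## E Proofs for the Counterexamples

**Proof of Proposition 13.** Write $x_i$ for the features and $w$ for the parameter. In (a) and (b), the adversary overwrites the first $\epsilon n$ samples.

Put $\tau=\frac14\sqrt{\log(1/\epsilon)}$. Then $\mathbb P(N>4\tau)=\epsilon^{1/2+o(1)}\ge5\epsilon$ for small $\epsilon$. So any fixed event of probability at least $\frac12\mathbb P(N>4\tau)$ occurs for more than $\epsilon n$ untouched samples, with probability tending to one. We also use that a sample must be retained whenever more than $\epsilon n$ samples have strictly larger loss.

(a) Place the outliers at $(M,\tau)$ with $M=\sqrt{b/\epsilon}$. Let $w_0=\tau\sqrt{b\epsilon}/4=\sqrt{b\omega}/16$, and suppose $|w|\le w_0$.

The outliers have residuals in $[3\tau/4,5\tau/4]$. More than $\epsilon n$ untouched samples have $\xi_i>4\tau$ and $|x_i|\le1$, and their residuals exceed $3\tau$. So every retained set $S$ contains all the outliers.

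Apply Lemma 15(b) with $s=\sqrt n$, and note that $\sum_ix_i^2\le2n$ with probability tending to one. With $G=S\cap P$ and an absolute constant $C'$, uniformly in $w$ and $S$,
$$\begin{aligned}-\frac p2\Phi_S'(w)&=\epsilon M(\tau-Mw)+\frac1n\sum_G\xi_ix_i-\frac wn\sum_Gx_i^2\\&\ge3w_0-C'\omega-2w_0\ge\frac{w_0}2 .\end{aligned}$$
The last step uses $b\ge C\omega$. Thus $[-w_0,w_0]$, which lies in the interior of $\mathcal K$, contains no stationary point.

By (4), $\Phi$ never increases along (2), and every step from this interval lowers it by at least a fixed positive amount. Since $\Phi\ge0$, only finitely many iterates lie in the interval.

(b) Place the outliers at $(M,M+\tau)$ with $M=4/(\epsilon\tau)$. Then $L=\epsilon M^2/2=128/\omega$ and $\beta\ge2\epsilon M^2/p$. With probability tending to one, $\sum_P(2x_i^2+2|\xi_ix_i|)<4n$.

Let $w=1-y$ with $0<y\le2$, and let $S$ be retained at $w$ and contain $m$ outliers. Expanding the squares gives
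$$pn\big(\Phi(1)-\Phi(w)\big)\le pn\big(\Phi_S(1)-\Phi_S(w)\big)<4ny-2m\tau My=(\epsilon n-2m)\tau My .$$

If $My\ge\tau$, the right side is at most $\epsilon nM^2y^2\le pn\beta y^2/2$.

If $My<\tau$, then $w\ge1/2$ and the outliers have residuals below $2\tau$. More than $\epsilon n$ untouched samples have $x_i>4\tau$ and $\xi_i\le0$, and their absolute residuals exceed $2\tau$. So $m=\epsilon n$, and the right side is negative.

In both cases $\Phi(1)<\Phi(w)+y^2/(2\rho)$ for every $\rho\le1/\beta$.

(c) This is the standard two-point argument; compare [CGR18]. Let $w_1=\min(\epsilon,R)$. Generate labels under the targets $w\in\{0,w_1\}$ as $\mathbf 1\{U_i\le\pi(wx_i)\}$, using the same features and the same independent uniform variables $U_i$.

The two labels of a sample differ with probability $\mathbb E|\pi(w_1x_i)-\frac12|\le\epsilon/4$. By Markov's inequality, at most $\epsilon n$ labels differ with probability at least $3/4$. On that event, the adversary for $w_1$ converts its labels into those for $0$. The adversary for $0$ changes nothing.

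The estimator then sees the same data under both targets, so its two errors sum to at least $w_1$. One of the two expected errors is therefore at least $3w_1/8$. ∎
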